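\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\D}{\mathbf{D}_n}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Worst-case burn-in of informed reversible jump algorithms\\
in large-sample logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Informed reversible jump algorithms choose among neighbouring models by
applying a balancing function $h$ to approximate posterior odds.
\citet{gagnon} gave conditions under which, when started in stationarity, they
behave like ideal samplers in large samples. We determine what can be
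guaranteed when they start elsewhere. The setting is selection among $p$
covariates in well-specified logistic regression, with fixed priors and moves
that add or delete one covariate. We first let the sample size go to infinity.
We then take the worst case, over true coefficients and finitely supported
covariate distributions, of the number of iterations needed to reach the true
model. For a fixed non-decreasing $h$ there are exactly three outcomes, and we
characterize each. The burn-in is unbounded, as for the square root; or
exponential in $p$, as for the recommended Barker function; or of order
$p^2/\log\log p$, as for a function growing like $\log\log x$. The last order is
thus the best possible. The same classification holds for the ideal samplers.
Our examples are very ill-conditioned, and we do not estimate the sample size at
which the limit sets in.
\end{abstract}

\section{Introduction}

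\subsection{Informed reversible jump algorithms}\label{sec_RJ}

Reversible jump (RJ) algorithms \citep{green95} sample from the joint posterior
of a model indicator $K\in\mathcal K$ and the parameters of that model, given a
data set $\D$ of size $n$. Write $\pi_{\rm un}(k,\x_k)$ for the product of the
prior probability of Model $k$, the prior density of
$\x_k\in\mathbb R^{d_k}$ and the likelihood. Let $\hat\x_k$ maximize
$\pi_{\rm un}(k,\cdot)$, let $\hat{\mathcal I}_k$ be the Hessian of
$-\log\pi_{\rm un}(k,\cdot)$ at $\hat\x_k$, and let $\varphi_k$ be the normal
density with mean $\hat\x_k$ and covariance $\hat{\mathcal I}_k^{-1}$. The
Laplace approximation to the unnormalized probability of Model $k$ is
\[
\hat\pi(k):=(2\pi)^{d_k/2}\,|\hat{\mathcal I}_k|^{-1/2}\,\pi_{\rm un}(k,\hat\x_k).
\]

\citet{gagnon} combined normal parameter proposals, in the spirit of
\citet{green03}, with the locally-balanced proposals of \citet{zanella}. Each
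model has a neighbourhood $\mathbf N(k)$, which contains $k$, and
$k'\in\mathbf N(k)$ is proposed with probability
\[
g(k,k'):=\frac{h(\hat\pi(k')/\hat\pi(k))}{c(k)},\qquad
c(k):=\sum_{l\in\mathbf N(k)}h(\hat\pi(l)/\hat\pi(k)),
\]
where the \emph{balancing function} satisfies $h(x)=x\,h(1/x)$. One iteration of
the \emph{informed RJ} from $(k,\x_k)$ is as follows.
\begin{enumerate}
\item Draw $k'\sim g(k,\cdot)$.
\item If $k'=k$, apply any kernel that leaves $\pi(\cdot\mid k,\D)$ invariant.
\item Otherwise draw $\y\sim\varphi_{k'}$ and move to $(k',\y)$ with probability
\begin{equation}\label{eq_acc}
1\wedge\frac{\pi_{\rm un}(k',\y)\,g(k',k)\,\varphi_k(\x_k)}
{\pi_{\rm un}(k,\x_k)\,g(k,k')\,\varphi_{k'}(\y)}.
\end{equation}
\end{enumerate}
The \emph{ideal RJ} uses $\pi(k\mid\D)$ and $\pi(\cdot\mid k,\D)$ in place of
$\hat\pi(k)$ and $\varphi_k$. The \emph{uninformed RJ} takes $g(k,\cdot)$ uniform
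on $\mathbf N(k)$.

\subsection{The problem of the transient phase}

With $\mathcal K$ fixed and $n\to\infty$, \citet[Theorem~1]{gagnon} gives
conditions under which the informed and ideal RJ have a common weak limit. That
theorem concerns stationary chains. When the posterior concentrates on one
model, a stationary chain starts in that model, so the theorem does not describe
the search for it. Section~3.2 of that paper suggests, on the strength of high
acceptance probabilities, that the search is efficient too. The function
recommended there is Barker's, $h(x)=x/(1+x)$.

The general mixing bounds available do not settle the question.
\citet{yang} proved rapid mixing for an uninformed sampler in sparse linear
regression. Under their assumptions, \citet{zhou} obtained a mixing time $O(n)$,
free of the number $p$ of covariates, by bounding the informed proposal weights.
\citet{chang} extended this to general unimodal targets. For fixed tuning, all
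these bounds grow with $n$ or with $\log(1/\min_k\pi(k\mid\D))$, and so they
diverge in the large-sample limit.

On the negative side, \citet[Example~1]{zhou} showed that weights given by a
power of the posterior odds can trap a sampler for a time exponential in $n$.
This is why they bound the weights. \citet{yang} gave a slowly mixing example in
which $p$ grows with $n$ and the model size is unrestricted. Neither example says
whether bounded weights give a burn-in polynomial in $p$ once the data are
abundant, or whether any balancing function does.

\subsection{Objectives}

We answer both questions for well-specified logistic regression with finitely
supported covariates, fixed priors and add/delete neighbourhoods, letting
$n\to\infty$ for each $p$. In this limit the posterior on models has no local
mode other than the true model.

Our first objective is to classify all fixed non-decreasing balancing functions
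by their worst-case burn-in. Bounded functions turn out to need $e^{\Theta(p)}$
iterations, as does the uninformed RJ.

Our second objective is to find the limit to what a better $h$ can achieve. Every
such $h$ needs at least a constant times $p^2/\log\log p$ iterations in the worst
case, and this order is attained by
\begin{equation}\label{eq_hstar}
h_\star(x):=(1\wedge x)\log(e+|\log x|).
\end{equation}

\subsection{Organization of the paper}

Section~\ref{sec_main} sets out the framework and the main theorem.
Section~\ref{sec_limit} reduces the samplers to chains on the hypercube, describes
the configurations that logistic regression can produce, and gives the upper
bound. The three families of hard examples are built in
Section~\ref{sec_examples}. Section~\ref{sec_disc} discusses the scope of the
results. The proofs are collected in Appendix~\ref{sec_proofs}.

\section{Framework and asymptotic result}\label{sec_main}

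\subsection{Variable selection in logistic regression}

Models are subsets $k$ of $[p]:=\{1,\dots,p\}$, and $\mathbf N(k)$ consists of
$k$ and the $p$ sets obtained by adding or deleting one element. We identify
Model $k$ with the space of vectors $\x=(x_0,\dots,x_p)$ such that $x_j=0$ for
$j\in[p]\setminus k$. The intercept $x_0$ is always present. Put
$\psi(t):=\log(1+e^t)$.

\begin{Assumption}\label{ass_model}
The data are $n$ independent copies of $(\mathbf C,Y)$. The distribution $\nu$ of
$\mathbf C\in\mathbb R^p$ has a finite support, not contained in an affine
hyperplane. Given $\mathbf Z:=(1,\mathbf C)$, the response $Y$ is Bernoulli with
mean $\psi'(\mathbf Z^T\x^*)$. Every model has a positive prior probability and a
non-degenerate normal prior on its parameters. None of these depends on $n$.
\end{Assumption}

We call $(\nu,\x^*)$ a \emph{problem}. Its true model is
$k^*:=\{j\in[p]:x_j^*\ne0\}$. Our results hold for every choice of the priors.

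\begin{Assumption}\label{ass_h}
The function $h$ is continuous and non-decreasing on $[0,\infty)$, with $h(0)=0$
and $h(x)=x\,h(1/x)>0$ for $x>0$. It depends on neither $n$ nor $p$.
\end{Assumption}

Start the sampler in a model $k_0$, with parameters drawn from $\varphi_{k_0}$
(from $\pi(\cdot\mid k_0,\D)$ for the ideal RJ). Let $\tau$ be the first iteration
at which $K=k^*$. The \emph{worst-case burn-in} is
\[
m_h(p):=\inf\Big\{m\in\mathbb N:\ \limsup_{n\to\infty}\Prob(\tau>m)\le\tfrac12
\text{ for all problems with $p$ covariates and all }k_0\Big\}.
\]
Here $\inf\emptyset=\infty$, and the probability is over the data and the
algorithm. By Proposition~\ref{prop_reduce} below, $\Prob(\tau>m\mid\D)$ differs
by $o_P(1)$ from the total variation (TV) distance between the law of $K(m)$ given
$\D$ and the posterior. Thus $m_h(p)$ is also a mixing time of the model
indicator.

\subsection{Classification of the balancing functions}

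Write $H(t):=h(e^t)$ for the weight given to log odds $t$, and define
\[
A(h):=\sup_{s\ge1}\ \limsup_{t\to\infty}\frac{H(st)}{H(t)},\qquad
G(h):=\liminf_{t\to\infty}\frac{H(t)}{H(\log t)}.
\]

\begin{Theorem}[Worst-case burn-in]\label{thm_main}
Under Assumptions~\ref{ass_model} and~\ref{ass_h}, the following hold for both
the informed and the ideal RJ, with $c_1,c_2>0$ depending only on $h$.
\begin{enumerate}
\item[(a)] If $A(h)=\infty$, then $m_h(p)=\infty$ for all $p\ge2$.
\item[(b)] If $A(h)<\infty$ and $G(h)<\infty$, then
$e^{c_1p}\le m_h(p)\le c_2\,p\,2^p$ for all large $p$.
\item[(c)] If $A(h)<\infty$ and $G(h)=\infty$, then for all large $p$,
\[
c_1\frac{p^2}{\log\log p}\le m_h(p)\le c_2\frac{p^2}{\log\log p}.
\]
\end{enumerate}
The uninformed RJ satisfies the bounds in (b), with absolute constants. All the
lower bounds hold already for $k_0=\emptyset$.
\end{Theorem}

\begin{table}[ht]
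\centering
\caption{Examples for Theorem~\ref{thm_main}}\label{tab}
\begin{tabular}{lccc}
\toprule
$h(x)$ & $A(h)$ & $G(h)$ & $m_h(p)$\\
\midrule
$\sqrt x$, \ or $(1\wedge x)(1+|\log x|)$ & $\infty$ & $\infty$ & $\infty$\\
$x/(1+x)$, \ or any bounded $h$ & $1$ & $1$ & $e^{\Theta(p)}$\\
$h_\star(x)$ in \eqref{eq_hstar} & $1$ & $\infty$ & $\Theta(p^2/\log\log p)$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} lists examples. The two conditions reflect two scales. Adding a
useful covariate gives log odds of order $n$, whereas deleting a useless one gives
log odds of order $\log n$. The condition $A(h)<\infty$ keeps the weights of all
useful additions comparable, which protects the acceptance probability. The
condition $G(h)=\infty$ makes additions take priority over deletions. A polynomial
burn-in requires both.

\section{Analysis of the limiting RJ}\label{sec_limit}

Assumptions~\ref{ass_model} and~\ref{ass_h} are in force from now on.

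\subsection{Improving moves}

The risk $L(\x):=\E[\psi(\mathbf Z^T\x)-Y\mathbf Z^T\x]$ is coercive and has a
positive definite Hessian. It thus has a unique minimizer $\x_k^*$ over Model $k$.
Define
\[
B(k):=\{j\in[p]:x^*_{k,j}\ne0\},\qquad
V(k):=\{j\in[p]:\partial_jL(\x_k^*)\ne0\}.
\]
Then $B(k)\subseteq k$ and $V(k)\cap k=\emptyset$. An \emph{improving move} from
$k$ adds an element of $V(k)$ or deletes an element of $k\setminus B(k)$. We write
$a(k)$ for the number of improving moves and $v(k):=|V(k)|$.

For $j\notin k$, uniqueness of the minimizers gives
\begin{equation}\label{eq_equiv}
j\notin V(k)\iff\x^*_{k\cup\{j\}}=\x^*_k\iff j\notin B(k\cup\{j\}).
\end{equation}
So every edge of the hypercube is improving in exactly one direction. An improving
move lowers $(L(\x_k^*),|k|)$ in the lexicographic order, and hence a sequence of
such moves never returns to a model. Finally, $v(k)=0$ if and only if
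$k\supseteq k^*$, in which case $B(k)=k^*$. The only model with no improving move
is therefore $k^*$.

Let $\Delta_n(k,k'):=\log(\hat\pi(k')/\hat\pi(k))$. Let $Q_n$ be the kernel that
makes each improving move with probability
\begin{equation}\label{eq_Q}
Q_n(k,k'):=\frac{H(\Delta_n(k,k'))}{\max\{c(k),c(k')\}}
\end{equation}
and otherwise stays put. For the ideal RJ, $\Delta_n$, $c$ and $Q_n$ are defined
with the exact model probabilities. For the uninformed RJ, \eqref{eq_Q} is
replaced by $1/(p+1)$.

\begin{Proposition}\label{prop_reduce}
Fix a problem and one of the three samplers, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] For an improving addition,
$\Delta_n(k,k')/n\to L(\x_k^*)-L(\x_{k'}^*)>0$ in probability. For an improving
deletion, $\Delta_n(k,k')=\frac12\log n+O_P(1)$.
\item[(ii)] For every $m$, the TV distance between the law of
$(K(0),\dots,K(m))$ given $\D$ and that of a $Q_n$-chain started at $k_0$ tends
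to $0$ in probability.
\end{enumerate}
\end{Proposition}

The kernel $Q_n$ need not converge, but the following bounds suffice.

\begin{Proposition}\label{prop_rates}
Suppose that $A(h)<\infty$. There is $\rho\ge1$, depending only on $h$, such that
for every problem, and for the informed and ideal RJ, the inequalities below hold
with probability tending to $1$.
\begin{enumerate}
\item[(i)] We have $1-Q_n(k,k)\ge1/(\rho p)$ if $k\ne k^*$, and
$1-Q_n(k,k)\ge1/\rho$ if $k\supsetneq k^*$.
\item[(ii)] If $G(h)<\infty$, then along a subsequence of sample sizes every
improving move satisfies
\begin{equation}\label{eq_fair}
\rho^{-1}\le Q_n(k,k')\max\{a(k),a(k')\}\le\rho.
\end{equation}
\item[(iii)] If $G(h)=\infty$, then every improving addition satisfies
\begin{equation}\label{eq_forward}
\rho^{-1}\le Q_n(k,k')\max\{v(k),v(k')\}\le\rho.
\end{equation}
In this case, $Q_n(k,k')\to0$ in probability for every deletion from a model with
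$v(k)\ge1$.
\end{enumerate}
\end{Proposition}

\subsection{The landscapes of logistic regression}

A \emph{landscape} is a partition of the subsets of $[p]$ into non-empty cells
\[
\mathcal C_i=\{k: B_i\subseteq k,\ k\cap V_i=\emptyset\},\qquad i=1,\dots,M,
\]
numbered so that
\begin{equation}\label{eq_skew}
V_i\cap B_j\ne\emptyset\quad\text{whenever }i<j.
\end{equation}
A problem \emph{has} this landscape if $B(k)=B_i$ and $V(k)=V_i$ for all $i$ and
all $k\in\mathcal C_i$. Such objects are familiar in optimization. \citet{brise}
relate partitions of the hypercube into subcubes to violator spaces, and
\eqref{eq_skew} is the acyclicity enjoyed by the LP-type problems of \citet{msw}.
The next result shows that logistic regression imposes no further constraint.

\begin{Theorem}[Realization]\label{thm_real}
Every problem has a landscape. Conversely, every landscape on $[p]$ is that of a
problem with $p$ covariates.
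\end{Theorem}

The proof assigns masses to covariate values recursively, in a way reminiscent of
the construction of utility functions by \citet{afriat}. With this theorem, the
search for hard problems becomes purely combinatorial.

\subsection{An upper bound when additions have priority}

Call a Markov chain \emph{$\rho$-forward} if, from every $k$ with $v(k)\ge1$, it
either stays put or makes an improving addition, with transition probabilities
obeying the bounds in \eqref{eq_forward}. Let $\tau_0$ be the first time at which
$v=0$. There are at most $p$ additions, and each takes at most $\rho p$ iterations
on average. This bound can be improved slightly.

\begin{Proposition}\label{prop_upper}
For each $\rho\ge1$ there is $c_3$ such that, for all large $p$, every
$\rho$-forward chain on every landscape satisfies
$\E[\tau_0]\le c_3\,p^2/\log\log p$, from every starting model.
\end{Proposition}

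The reason is that a long wait occurs only when $v$ jumps from a very small value
to a very large one. On average, about $\log\log p$ additions are then needed
before $v$ can be very small again.

\section{Worst-case examples}\label{sec_examples}

\subsection{Two nearly collinear covariates}\label{sec_collinear}

The example for Theorem~\ref{thm_main}(a) adapts the mechanism of
\citet[Example~1]{zhou}. Let $\xi_1,\dots,\xi_p$ be independent uniform signs. Put
$C_2:=\xi_1+\epsilon\xi_2$ and $C_j:=\xi_j$ for $j\ne2$, and let the true linear
predictor be $\xi_2=(C_2-C_1)/\epsilon$. The only improving move from $\emptyset$
adds covariate $2$. For small $\epsilon$ it gains little, whereas adding covariate
$1$ afterwards gains much more. If $h$ distinguishes these two gains, then
$c(\{2\})\gg c(\emptyset)$ and the first move is usually rejected.

\subsection{A moving target}\label{sec_moving}

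Choosing uniformly among improving moves is the Random-Edge rule of linear
programming. \citet{ms} and \citet{hz} constructed orientations of the hypercube
on which this rule is superpolynomial. We borrow their general idea of undoing the
progress of a walk by randomly reorienting subcubes, which builds on
\citet{schurr}. We need, however, an orientation that comes from a landscape. We
also need an analysis that tolerates the unequal probabilities in \eqref{eq_fair}.

In our construction the chain passes through phases. In phase $t$ it moves towards
a random set $R_t$, and the target changes before it arrives. Fix $\rho\ge1$ and
set
\[
\delta:=\frac1{8\rho},\qquad\eta:=\frac{e^{-2\rho}}3,\qquad
J:=\Big\lceil\frac{\log(2/\eta)}{\delta}\Big\rceil,\qquad\epsilon:=2^{-3J-4}.
\]
Let $F:=\lceil e^{c_4p}\rceil$, with $c_4>0$ small in terms of $\rho$. Let $R_t$,
$t\in\mathbb Z$, be independent uniformly distributed subsets of $[p]$, and put
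\[
T_s:=(R_s\cap\dots\cap R_{s+J})\setminus(R_{s-J}\cup\dots\cup R_{s-1}).
\]
For $1\le s<t\le F+1$, define
\[
(X_{st},\theta_{st}):=
\begin{cases}
(T_s,\ 1/2)&\text{if }t\le s+J,\\
(T_s\cap R_{t-J-1}\cap\dots\cap R_t,\ 1-\eta)&\text{if }t>s+J.
\end{cases}
\]
For $1\le t\le F+1$, let $\Omega_t$ be the set of models $k$ such that
\begin{align}
|k\cap X_{st}|&\ge\theta_{st}|X_{st}|&&\text{for all }1\le s<t,\label{eq_past}\\
|k\cap X_{tu}|&<\theta_{tu}|X_{tu}|&&\text{for all }t<u\le F+1.\label{eq_future}
\end{align}
Since $X_{st}\subseteq R_s\cap R_t$, membership of $\Omega_t$ depends only on
$k\cap R_t$. We split $\Omega_t$ into cells according to the value of $k\cap R_t$.
Each model outside $\bigcup_t\Omega_t$ is a cell by itself.

\begin{Proposition}\label{prop_exp}
For each $\rho\ge1$ there is $c_4>0$ such that, for all large $p$, some realization
of the sets $R_t$ yields a landscape with the following property. Consider any
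continuous-time Markov chain started at $\emptyset$ that makes only improving
moves, each at a rate satisfying
\begin{equation}\label{eq_rate}
\frac{a(k)}{\max\{a(k),a(k')\}}\le q(k,k')\le\rho.
\end{equation}
With probability at least $3/4$, it makes at least $e^{c_4p}$ moves.
\end{Proposition}

\subsection{A binary counter}\label{sec_counter}

To match Proposition~\ref{prop_upper}, we make $v$ fall from order $p$ to $1$ in
about $\log\log p$ additions, and then jump back, over and over. Let
$y_l:=p^{-(2/3)^l}$, and let $r$ be the largest integer with $y_r\le1/16$. Thus $r$
is of order $\log\log p$. Put
\[
w_l:=\lceil py_l\rceil,\qquad v_l:=w_0+\dots+w_l,\qquad
b:=\Big\lfloor\frac p{2(r+1)}\Big\rfloor.
\]
We have $y_{l-1}=y_l^{3/2}\le y_l/4$ for $1\le l\le r$. Hence $w_0=1$ and
\begin{equation}\label{eq_widths}
py_l\le w_l\le2py_l,\qquad v_l\le3py_l,\qquad
\frac p{64}\le v_r\le\frac{3p}{16},\qquad\sum_{l=0}^r\sqrt{y_l}\le\frac12.
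\end{equation}
We can therefore choose disjoint ordered lists $W_0,\dots,W_r$ of covariates with
$|W_l|=w_l+b$.

To \emph{scan} $W_l$ in a model $k$ is to read its elements in order until either
$w_l$ absent ones or $b$ present ones have been seen. Let $N_l(k)$ be the number of
present elements seen. Consider the decision tree that scans $W_0,W_1,\dots$ in
turn, and stops after $W_l$ if $l=r$ or if $\sum_{i\le l}2^iN_i(k)$ is not divisible
by $2^{l+1}$.

The leaves of this tree are our cells, with $B_i$ and $V_i$ the covariates found
present and absent. Order the leaves lexicographically, with ``absent'' first. The
covariate at which two branches separate then shows that \eqref{eq_skew} holds.

\begin{Proposition}\label{prop_counter}
For each $\rho\ge1$ there is $c_5>0$ such that, for all large $p$, every
$\rho$-forward chain on this landscape started at $\emptyset$ satisfies
$\Prob(\tau_0\ge c_5\,p^2/\log\log p)\ge2/3$.
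\end{Proposition}

\section{Discussion}\label{sec_disc}

Theorem~\ref{thm_main} separates two ways of improving an informed RJ in the
large-sample limit. Replacing the Laplace approximations by exact quantities leaves
the classification unchanged. Changing $h$ can reduce the worst-case burn-in from
exponential to order $p^2/\log\log p$, and no further within
Assumption~\ref{ass_h}. The function $h_\star$ uses the same inputs as Barker's, and
it meets the conditions on $h$ in \citet{gagnon}.

High acceptance probabilities do not rule out the exponential case. For bounded $h$,
Proposition~\ref{prop_reduce} gives $c(k)\to h(1)+a(k)\sup h$ in probability. In the
example of Section~\ref{sec_moving}, an improving move within a phase lowers $a$.
It is therefore accepted with probability tending to $1$.

These are worst-case statements in which $n\to\infty$ first. The problems supplied by
Theorem~\ref{thm_real} can have exponentially many covariate values, with very
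unequal probabilities. They also rely on coefficients that vanish exactly in
misspecified models. We have not bounded the sample size they require, and we do not
claim that $h_\star$ outperforms Barker's function on typical data. We leave open
whether the lower bounds in (b) and (c) hold in normal linear regression, and what
happens when swap moves are allowed.

\appendix

\section{Proofs}\label{sec_proofs}

We first prove the results of Sections~\ref{sec_limit} and~\ref{sec_examples}, and
then deduce Theorem~\ref{thm_main}.

\begin{proof}[Proof of Proposition~\ref{prop_reduce}]
Let $L_n$ be the empirical risk. It is a linear combination of finitely many fixed
smooth functions, with empirical frequencies as coefficients. So, almost surely,
$L_n$ and its derivatives converge locally uniformly to $L$ and its derivatives. On
Model $k$, the same is true of $U_n/n$, where $U_n:=-\log\pi_{\rm un}(k,\cdot)$ is
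convex. Hence $\hat\x_k\to\x_k^*$ and $\hat{\mathcal I}_k/n\to\mathcal I_k$, the
Hessian at $\x_k^*$ of $L$ restricted to Model $k$.

The functions $\z\mapsto U_n(\hat\x_k+\z/\sqrt n)-U_n(\hat\x_k)$ are convex and
non-negative, vanish at $0$, and converge locally uniformly to
$\z^T\mathcal I_k\z/2$. For large $n$ they therefore exceed a fixed positive
multiple of $\|\z\|$ on $\{\|\z\|\ge1\}$. Dominated convergence gives
\begin{equation}\label{eq_L1}
\int|f_k-1|\,\varphi_k\to0,\qquad\text{where}\quad
f_k:=\frac{\pi_{\rm un}(k,\cdot)}{\hat\pi(k)\,\varphi_k}.
\end{equation}
In particular $\int\pi_{\rm un}(k,\cdot)/\hat\pi(k)\to1$, and the TV distance
between $\pi(\cdot\mid k,\D)$ and $\varphi_k$ tends to $0$.

(i) Within Model $k$, the gradient of $L$ vanishes at $\x_k^*$, so that of $U_n$ is
$O_P(\sqrt n)$. It follows that $\hat\x_k-\x_k^*=O_P(n^{-1/2})$ and
\[
\log\hat\pi(k)=-nL_n(\x_k^*)-\tfrac12(|k|+1)\log n+O_P(1).
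\]
An improving addition strictly lowers $L(\x_k^*)$, and an improving deletion leaves
$\x_k^*$ unchanged. This proves (i), and by \eqref{eq_L1} it also holds for the exact
probabilities.

(ii) Let $\hat Q_n$ be the Metropolis--Hastings kernel with target proportional to
$\hat\pi$ and proposal $g$. The ratio in \eqref{eq_acc} is the acceptance ratio of
$\hat Q_n$ multiplied by $f_{k'}(\y)/f_k(\x_k)$.

Suppose that $\x_k\sim\pi(\cdot\mid k,\D)$. The map $t\mapsto1\wedge e^t$ is
$1$-Lipschitz. Dropping the last factor thus changes the decision with probability at
most $\E[1\wedge|\log(f_{k'}(\y)/f_k(\x_k))|]$, which tends to $0$ by \eqref{eq_L1}.
Once it is dropped, the decision is independent of $(\x_k,\y)$. A parameter update
preserves $\pi(\cdot\mid k,\D)$. So the law of the next state is within $o(1)$ in TV
of $\hat Q_n(k,k')\,\pi(\mathrm d\y\mid k',\D)$.

By induction on $m$, the joint law of $(K(0),\dots,K(m))$ and the current parameter is
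within $o(1)$ of that of a $\hat Q_n$-chain followed by a draw from
$\pi(\cdot\mid K(m),\D)$. For the ideal RJ this holds exactly, with the exact target.

By the balancing identity, $\hat Q_n(k,k')$ equals \eqref{eq_Q} for distinct
neighbours. For the uninformed RJ it equals $(1\wedge e^{\Delta_n})/(p+1)$. In all
cases, reversibility gives $\hat Q_n(k,k')\le e^{\Delta_n(k,k')}$, which by (i) tends
to $0$ in probability for a non-improving move. Hence $\hat Q_n-Q_n\to0$ in
probability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_rates}]
By Proposition~\ref{prop_reduce}(i), there is $s\ge1$, depending on the problem, such
that with probability tending to $1$ we have $\Delta_n\in[n/s,sn]$ for all improving
additions and $\Delta_n\in[\frac13\log n,\log n]$ for all improving deletions. We work
on this event, with $n$ large. Put
\[
\kappa:=A(h)+1,\qquad h_n^+:=H(n/s),\qquad h_n^-:=H(\tfrac13\log n),
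\]
so that $h_n^+\ge h_n^-\ge h(1)$. By the definition of $A(h)$, improving additions
have weights in $[h_n^+,\kappa h_n^+]$ and improving deletions have weights in
$[h_n^-,\kappa h_n^-]$. The other terms of $c(k)$ sum to at most
$h(1)+p\,h(n^{-1/3})\le2h_n^-$.

(i) Every normalizing constant is at most $3\kappa p\,h_n^+$. So each improving
addition has probability at least $1/(3\kappa p)$. If $k\supsetneq k^*$, each
improving move is a deletion leading to some $k'\supseteq k^*$ with $a(k')=a(k)-1$.
Then $\max\{c(k),c(k')\}\le3\kappa\,a(k)h_n^-$, and these moves have total probability
at least $1/(3\kappa)$.

(ii) Choose $t_i\to\infty$ with $H(t_i)\le(G(h)+1)H(\log t_i)$, and take
$n=\lfloor t_i\rfloor$. For large $i$ we have $\log t_i\le\frac43\log n$, so
$h_n^+\le H(t_i)\le(G(h)+1)\kappa h_n^-$. All improving moves then have weights in
$[h_n^-,\kappa'h_n^-]$, where $\kappa':=(G(h)+1)\kappa^2$. Hence
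\[
a(k)\,h_n^-\le c(k)\le(\kappa'a(k)+2)\,h_n^-
\]
for all $k$, and \eqref{eq_fair} holds with $\rho=3\kappa'$.

(iii) We have $h_n^+/h_n^-\ge H(n/s)/H(\log(n/s))\to\infty$. Hence
\[
v(k)\,h_n^+\le c(k)\le(\kappa v(k)+1)\,h_n^+
\]
for all $k$, and \eqref{eq_forward} holds with $\rho=3\kappa$. A deletion from a model
with $v(k)\ge1$ has probability at most $\kappa h_n^-/h_n^+\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_real}]
Given a problem, group the models according to their minimizer. By the first-order
conditions, the group of $k$ is $\{k':B(k)\subseteq k',\ k'\cap V(k)=\emptyset\}$.
Number the groups by non-increasing risk. If $i\ne j$ and $V_i\cap B_j=\emptyset$,
the $j$th minimizer belongs to Model $[p]\setminus V_i$, whose unique minimizer is
the $i$th. So the $j$th has strictly larger risk, and $j<i$. This proves
\eqref{eq_skew}.

Conversely, take a landscape. If $M=1$, any problem with $\x^*=0$ will do, so let
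$M\ge2$. By \eqref{eq_skew}, $V_i\ne\emptyset$ for $i<M$. The cell containing $[p]$
is thus the last one, and $V_M=\emptyset$.

\emph{Covariate values.} Write $\mathbf 1_S\in\mathbb R^p$ for the indicator vector of
$S$. For $i<M$ and $j\le M$, put
\[
\mathbf e_i:=(1,\,2\cdot\mathbf 1_{V_i}),\qquad
\mathbf b_j:=(1,\,-\mathbf 1_{B_j}),
\]
and let $\chi_{ij}$ be $1$ if $V_i\cap B_j=\emptyset$ and $0$ otherwise. Then
$\chi_{ii}=1$, and $\chi_{ij}=0$ for $i<j$.

For each $i<M$, let $\mathbf c_{i0},\dots,\mathbf c_{ip}$ be the vertices of a
non-degenerate simplex with barycentre $2\cdot\mathbf 1_{V_i}$, all within
$\ell_1$-distance $1/2$ of it. The vectors $\z_{il}:=(1,\mathbf c_{il})$,
$l=0,\dots,p$, form a basis of $\mathbb R^{p+1}$ with average $\mathbf e_i$. Since
$\mathbf e_i^T\mathbf b_j=1-2|V_i\cap B_j|$,
\begin{equation}\label{eq_sign}
\z_{il}^T\mathbf b_j\ge\tfrac12\ \text{ if }\chi_{ij}=1,\qquad
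\z_{il}^T\mathbf b_j\le-\tfrac12\ \text{ if }\chi_{ij}=0.
\end{equation}

\emph{Masses.} Consider the square linear system, in the unknowns $\omega_{il}$,
\begin{equation}\label{eq_system}
\sum_{i<M}\sum_{l=0}^p\chi_{ij}\,\omega_{il}\,\z_{il}=\alpha_j\mathbf e_j,
\qquad j=1,\dots,M-1.
\end{equation}
It is block triangular with invertible diagonal blocks. In its solution,
$\omega_{jl}$ is $\alpha_j/(p+1)$ plus a term depending only on the $\alpha_i$ with
$i>j$. We can therefore fix $\alpha_{M-1},\dots,\alpha_1>0$, in this order, so that
all the $\omega_{il}$ are positive.

For $\lambda>0$, put $\x^*:=\lambda\mathbf b_M$ and, for $j<M$,
$\x^{(j)}:=\lambda\mathbf b_j+(\zeta_j,0,\dots,0)$, where
\[
\psi'(\lambda+\zeta_j)=\psi'(\lambda)-\alpha_j/\omega_0.
\]
Here $\omega_0=\omega_0(\lambda)$ is taken so large that these equations have
solutions with $|\zeta_j|\le1$. By \eqref{eq_sign} and $\chi_{iM}=0$,
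\[
\psi'(\z_{il}^T\x^{(j)})-\psi'(\z_{il}^T\x^*)\to\chi_{ij}
\quad\text{as }\lambda\to\infty.
\]
Replace $\chi_{ij}$ in \eqref{eq_system} by the left-hand side. For large $\lambda$
the new system is still invertible, and its solution $(\omega_{il})$ is still
positive. Fix such a $\lambda$. Let $\nu$ put masses proportional to $\omega_{il}$ at
$\mathbf c_{il}$ and to $\omega_0$ at the origin. Its support contains the vertices of
a non-degenerate simplex, so $(\nu,\x^*)$ is a problem.

\emph{Verification.} We have
$\nabla L(\x)=\E[\{\psi'(\mathbf Z^T\x)-\psi'(\mathbf Z^T\x^*)\}\mathbf Z]$. Thus
$\nabla L(\x^{(j)})$ is a positive multiple of
\[
\alpha_j\mathbf e_j-\alpha_j(1,0,\dots,0)=(0,\,2\alpha_j\mathbf 1_{V_j}).
\]
If $k\in\mathcal C_j$ with $j<M$, then $\x^{(j)}$ belongs to Model $k$ and the
gradient vanishes in the directions of that model. So $\x_k^*=\x^{(j)}$, which gives
$B(k)=B_j$ and $V(k)=V_j$. If $k\in\mathcal C_M$, then $\x_k^*=\x^*$, which gives
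$B(k)=B_M$ and $V(k)=\emptyset$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_upper}]
By Theorem~\ref{thm_real}, we may assume that the landscape comes from a problem.
Write $k+j$ for $k\cup\{j\}$.

\emph{Few additions make $v$ small.} For distinct $i,j\in V(k)$, either
$i\in V(k+j)$ or $j\in V(k+i)$. Otherwise \eqref{eq_equiv} gives
$\x^*_{k+i}=\x^*_{k+i+j}=\x^*_{k+j}$. This vector would belong to Model $k$ and so
equal $\x_k^*$, contradicting $i\in V(k)$. Consequently, if $m$ elements $j$ of $V(k)$
have $v(k+j)\le s$, then $m(m-1)/2\le ms$. Hence
\begin{equation}\label{eq_tournament}
|\{j\in V(k):v(k+j)\le s\}|\le2s+1\qquad(s\ge0).
\end{equation}

\emph{A depth that rises slowly.} Put $x(k):=(v(k)+1)/(4p)\in(0,1/2]$ and
$d(k):=\log\log_2(1/x(k))$. Let $v(k)\ge1$, and let $k'$ be the next distinct state.
By \eqref{eq_forward}, each addition has probability at most $\rho/v(k)$, and their
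total probability is at least $v(k)/(\rho p)$. So each value of $k'$ has probability
at most $\rho^2p/v(k)^2$. Using \eqref{eq_tournament} and $v(k)\ge2p\,x(k)$,
\[
\Prob(x(k')\le y)\le8py\cdot\frac{\rho^2p}{v(k)^2}\le\frac{2\rho^2y}{x(k)^2}.
\]
Taking $y=x(k)^{e^t}$ gives $\Prob(d(k')-d(k)\ge t)\le8\rho^2\,2^{-e^t}$ when
$e^t\ge2$. This bound is trivial when $e^t<2$. Integrating over $t\ge0$, the positive
part of $d(k')-d(k)$ has mean at most $8\rho^2$. There are at most $p$ additions
before $\tau_0$, so the sum of these positive parts has mean at most $8\rho^2p$.

\emph{Slow models are rare.} Let $\Lambda:=\log\log p$. Call $k$ \emph{slow} if
$1\le v(k)<\Lambda$ and $v(k+j)>p/\Lambda$ for all $j\in V(k)$. A slow model has depth
at least $\Lambda-O(1)$, and its successor has depth at most $\log\log_2(4\Lambda)$.
For large $p$, the depth must therefore rise by at least $\Lambda/2$ between the
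successor of one slow model and the next slow model. The mean number of slow models
visited is thus at most $1+16\rho^2p/\Lambda$. Each has mean holding time at most
$\rho p$.

If $v(k)\ge1$ and $k$ is not slow, then either $v(k)\ge\Lambda$, or
$\max\{v(k),v(k+j)\}\le p/\Lambda$ for some $j\in V(k)$. In both cases the mean
holding time is at most $\rho p/\Lambda$. Altogether,
\[
\E[\tau_0]\le\rho p^2/\Lambda+\rho p\,(1+16\rho^2p/\Lambda).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_exp}]
We use the inequality of \citet{hoeffding}: an average of $m$ independent indicators
exceeds its mean by $t$ or more with probability at most $e^{-2mt^2}$, and likewise in
the other direction.

\emph{The landscape.} When $t>s+J$ we have $t-J-1\ge s$, so the conditions defining
$X_{st}$ are compatible. They involve at most $3J+3$ of the random sets. Each
covariate thus belongs to a given $X_{st}$ independently, with probability at least
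$2\epsilon$. There are at most $F^2$ pairs $(s,t)$. For small $c_4$ and large $p$, we
can therefore fix a realization with $|X_{st}|\ge\epsilon p$ for all pairs. Then
$\emptyset\in\Omega_1$.

If $s<t$, $k\in\Omega_s$ and $k'\in\Omega_t$, then
$|k\cap X_{st}|<|k'\cap X_{st}|$, and so
\begin{equation}\label{eq_noback}
k'\not\subseteq k.
\end{equation}
In particular the $\Omega_t$ are disjoint, and the cells form a partition into
subcubes.

For distinct cells, write $\mathcal C\to\mathcal C'$ if some member of $\mathcal C$ is
contained in some member of $\mathcal C'$. Condition \eqref{eq_skew} says that no
arrow points to a smaller index. It is thus enough to show that there is no cycle.

Take a shortest cycle, and suppose that it contains a one-model cell $\{k\}$, with
$\mathcal C\to\{k\}\to\mathcal C'$. If $\mathcal C\ne\mathcal C'$, then
$\mathcal C\to\mathcal C'$ gives a shorter cycle. If $\mathcal C=\mathcal C'$, then $k$
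lies between two members of $\mathcal C$, so $k\in\mathcal C$. Both are impossible.
Hence every cell of the cycle lies in some $\Omega_t$. By \eqref{eq_noback}, $t$ cannot
decrease along an arrow, so it is constant. But then $k\cap R_t$ strictly increases
along each arrow, a contradiction.

\emph{The clocks.} At $k\in\Omega_t$ we have $B(k)=k\cap R_t$ and
$V(k)=R_t\setminus k$. The improving moves are thus the flips of the elements of
$k\triangle R_t$. An improving move that stays in $\Omega_t$ lowers $a$, so its rate is
at least $1$. For $t\le F$, \eqref{eq_future} with $u=t+1$ gives
$a(k)\ge|T_t|/2\ge\epsilon p/2$. Every improving move from $\Omega_t$ then has rate at
least $\epsilon/2$. These moves preserve \eqref{eq_past}, so only the addition of an
element of $T_t$ can leave $\Omega_t$.

Give the covariates independent Poisson clocks of rate $\rho$, whose rings carry
independent marks uniform on $[0,\rho]$. A covariate is flipped at a ring if the flip
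is improving and the mark is at most its current rate. This realizes the chain. Call a
ring \emph{sure} if its mark is at most $1$.

Let $\sigma_1:=0$, and let $\sigma_{t+1}$ be the first time from $\sigma_t$ onwards at
which the chain is outside $\Omega_t$. For $t\le F$ these are almost surely finite
stopping times. Consider the following events, for every $t\le F$ and every set $X$ of
the form $X_{su}$.
\begin{enumerate}
\item[(E1)] Fewer than $|X|/4$ elements of $X$ ring in $(\sigma_t,\sigma_t+\delta]$.
\item[(E2)] More than $|X|/2$ elements of $X$ have a sure ring in
$(\sigma_t,\sigma_t+1]$.
\item[(E3)] More than $2\eta|X|$ elements of $X$ do not ring in
$(\sigma_t,\sigma_t+2]$.
\item[(E4)] Fewer than $\eta|X|$ elements of $X$ have no sure ring in
$(\sigma_t,\sigma_t+J\delta]$.
\item[(E5)] If the chain is in $\Omega_t$ at time $\sigma_t+1$, some element of $T_t$
absent at that time rings with a mark at most $\epsilon/2$ in
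$(\sigma_t+1,\sigma_t+2]$.
\end{enumerate}
By the strong Markov property, the counts in (E1)--(E4) are binomial. Their success
probabilities are, respectively, at most $1/8$, equal to $1-e^{-1}$, equal to $3\eta$,
and at most $\eta/2$. Each of these events thus fails with probability at most
$e^{-\eta^2\epsilon p/2}$. Event (E5) fails with probability at most
$e^{-\epsilon^2p/4}$. There are at most $5F^3$ events in all. For small $c_4$ and large
$p$, they hold simultaneously with probability at least $3/4$. Assume that they do.

\emph{The phases.} We show by induction on $t$ that the chain is in $\Omega_s$ at time
$\sigma_s$ for all $s\le t$, and that $\sigma_{s+1}-\sigma_s\ge\delta$ for all $s<t$.
This is true for $t=1$. Suppose that it is true for some $t\le F$.

\emph{Step 1: at time $\sigma_t$, fewer than $\eta|X_{tu}|$ elements of $X_{tu}$ are
present, for every $u>t$.} These elements lie outside $R_{t-J},\dots,R_{t-1}$. If
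$t\le J$, they have never been added. If $t>J$, they are never added during
$(\sigma_{t-J},\sigma_t]$, and a sure ring in that interval deletes them if they are
present. The interval has length at least $J\delta$, so (E4) at time $\sigma_{t-J}$
gives the claim.

\emph{Step 2: phase $t$ lasts at least $\delta$, and ends when $|k\cap T_t|$ reaches
$\lceil|T_t|/2\rceil$.} Call an addition that reaches this count \emph{closing}. By
Step~1 and (E3), each $X_{tu}$ has more than $\eta|X_{tu}|$ elements that are absent at
$\sigma_t$ and do not ring in $(\sigma_t,\sigma_t+2]$. No flip at a ring in that
interval could therefore violate \eqref{eq_future} for $u>t+J$. Up to time
$\sigma_t+2$, an improving flip of a ringing covariate can thus leave $\Omega_t$ only
if it is closing.

By Step~1, (E1) and $\eta+1/4<1/2$, there is no closing move by time
$\sigma_t+\delta$. Suppose that there is none by time $\sigma_t+1$. Then
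$|k\cap T_t|=\lceil|T_t|/2\rceil-1$ at that time. Indeed, this count does not decrease
during the phase. If it were smaller, every sure ring of an absent element of $T_t$ in
$(\sigma_t,\sigma_t+1]$ would have added that element, and by (E2) more than half of
$T_t$ would be present. Now (E5) forces a closing move by time $\sigma_t+2$.

\emph{Step 3: the chain is in $\Omega_{t+1}$ at time $\sigma_{t+1}$.} The argument of
Step~1 uses only the preceding phases, so it now applies to $t+1$. It gives
\eqref{eq_future}. For \eqref{eq_past}, let $s\le t$.

If $t+1\le s+J$, at least half of $T_s$ was present at time $\sigma_{s+1}$. None of it
has been deleted since, because $T_s\subseteq R_u$ for $s<u\le t$.

If $t+1>s+J$, then $X_{s,t+1}\subseteq R_u\cap R_{u-1}\subseteq R_u\setminus T_u$ for
$t+1-J\le u\le t$. During $(\sigma_{t+1-J},\sigma_{t+1}]$, its elements are therefore
never deleted, and a sure ring adds them if they are absent. By (E4) at time
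$\sigma_{t+1-J}$, more than $(1-\eta)|X_{s,t+1}|$ of them are present.

This completes the induction. The chain visits $F+1$ disjoint sets, so it makes at
least $F$ moves.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_counter}]
\emph{The counter.} Let $S(k)\in\{1,\dots,2^r\}$ be congruent to $-\sum_l2^lN_l(k)$
modulo $2^r$. Let $\ell\in\{0,\dots,r\}$ be the position of the lowest binary digit
$1$ of $S(k)$. The decision tree stops after $W_\ell$. If all $N_l(k)<b$, then $V(k)$
consists of $w_l$ elements of $W_l$ for each $l\le\ell$, and $v(k)=v_\ell\ge1$.

Say that an addition has \emph{type} $l$ if it takes place in $W_l$. The chain starts
at $\emptyset$ and adds only scanned elements. By induction, the scan of $W_l$ always
covers $k\cap W_l$, so $N_l$ is the number of additions of type $l$ so far. Such an
addition subtracts $2^l$ from $S$, with $0$ replaced by $2^r$.

As long as all $N_l\le b-2$, \eqref{eq_forward} shows that the conditional probability
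of a move of type $l\le\ell$ is within a factor $\rho$ of
\begin{equation}\label{eq_nominal}
w_l/\max\{v_\ell,v_{\ell'}\},
\end{equation}
where $\ell'$ is the new position of the lowest $1$. When $l<\ell$ we have $\ell'=l$,
and \eqref{eq_nominal} equals $w_l/v_\ell$.

Once some $N_l$ reaches $b-1$, continue $S$ as an auxiliary process whose moves have
exactly the probabilities \eqref{eq_nominal}. This is possible because they sum to at
most $1$. We analyse the process so extended. A \emph{cycle} takes $S$ from $2^r$ down
to $0$. The bounds below hold conditionally on the past.

\emph{A cycle is long with probability bounded below.} Let $S=2^l$ with $1\le l\le r$.
A move of type $l-1$ leads to $2^{l-1}$. A move of type $l$ ends the cycle, and so has
$\ell'=r$. By \eqref{eq_nominal} and \eqref{eq_widths}, with $v_{-1}:=0$, the odds
against the next move having type $l-1$ are at most
\[
\rho^2\Big(\frac{w_l\,v_l}{v_r\,w_{l-1}}+\frac{v_{l-2}}{w_{l-1}}\Big)
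\le\rho^2\big(384\sqrt{y_l}+3\sqrt{y_{l-1}}\big).
\]
These bounds sum to less than $194\rho^2$. A cycle therefore passes through
$2^{r-1},\dots,2,1$ with probability at least $e^{-194\rho^2}$. At $S=1$, the
probability of moving is at most $\rho/v_r\le64\rho/p$ per iteration. So the cycle
lasts at least $p/(128\rho)$ iterations with probability at least
$\alpha:=e^{-194\rho^2}/2$.

\emph{A cycle uses few covariates from each list.} Regard the digits $1$ of $S$ as
particles. A move of type $\ell$ erases the lowest particle. A move of type $l<\ell$
replaces it by children at positions $l,\dots,\ell-1$. A cycle thus generates a family
tree, whose leaves are the erased particles. Let $E$ be their number.

No particle descends from another at the same position, so at most $E$ particles ever
occupy position $l$. Each move of type $l$ creates or erases such a particle. The
cycle therefore has at most $2E$ moves of each type.

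Let $\mu_\ell$ be the supremum of the conditional mean number of leaves in the subtree
of a particle at a position at most $\ell$, given the past when it becomes the lowest
particle. Then $\mu_0=1$. When the lowest particle is at $\ell$, the next move has
type $l\le\ell-2$ with probability at most $\rho^2w_l/w_{\ell-1}$, and it then
produces $\ell-l$ children. For $\ell\ge2$,
\[
\sum_{l\le\ell-2}(\ell-1-l)\,w_l\le2py_{\ell-2}\sum_{i\ge1}i\,4^{1-i}\le4py_{\ell-2}.
\]
Hence $\mu_\ell\le\mu_{\ell-1}(1+4\rho^2\sqrt{y_{\ell-1}})$ for all $1\le\ell\le r$.
By \eqref{eq_widths}, $E$ has conditional mean at most $\mu_r\le e^{2\rho^2}$.

\emph{Conclusion.} Consider the first $F:=\lfloor(b-1)e^{-2\rho^2}/8\rfloor$ cycles.
By Markov's inequality, with probability at least $3/4$ the sum of $2E$ over these
cycles is less than $b-1$. In that case the extended process follows the true chain
throughout them, and $v\ge1$ throughout.

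The number of these cycles that last at least $p/(128\rho)$ iterations stochastically
dominates a binomial variable with parameters $F$ and $\alpha$. It is thus at least
$\alpha F/2$ with probability tending to $1$. For large $p$ we conclude that
$\tau_0\ge\alpha Fp/(256\rho)$ with probability at least $2/3$. Since $F$ is of order
$p/\log\log p$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
By Proposition~\ref{prop_reduce}(ii), we may replace the sampler by the $Q_n$-chain
when computing $\limsup_n\Prob(\tau>m)$ for a fixed $m$.

(a) Take the problem of Section~\ref{sec_collinear}, for which $k^*=\{1,2\}$. We have
$\x^*_\emptyset=0$, and $\partial_jL(0)=\E[(\frac12-Y)C_j]$ is non-zero only for
$j=2$. So $V(\emptyset)=\{2\}$.

Let $\gamma_1>0$ and $\gamma_2>0$ be the decreases in risk from $\emptyset$ to $\{2\}$
and from $\{2\}$ to $\{1,2\}$. Their sum does not depend on $\epsilon$. As
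$\epsilon\to0$, the convex risk function of Model $\{2\}$ converges locally uniformly
to that of Model $\{1\}$. The latter is coercive and has minimum $L(0)$. Hence
$\gamma_1\to0$.

Given $m\ge1$, choose $s$ and $t_i\to\infty$ with $H(st_i)\ge4mH(t_i)$. Then choose
$\epsilon$ so that $\gamma_2\ge8s\gamma_1$. Along $n=\lfloor t_i/(2\gamma_1)\rfloor$,
with probability tending to $1$,
\[
Q_n(\emptyset,\{2\})\le\frac{H(2n\gamma_1)}{H(n\gamma_2/2)}
\le\frac{H(t_i)}{H(st_i)}\le\frac1{4m}.
\]
So $\limsup_n\Prob(\tau>m)\ge3/4$. As $m$ is arbitrary, $m_h(p)=\infty$.

(b) The chain makes fewer than $2^p$ moves. By Proposition~\ref{prop_rates}(i), each
takes at most $\rho p$ iterations on average. For the uninformed RJ, each takes at most
$p+1$. Markov's inequality gives the upper bound.

For the lower bound, apply Proposition~\ref{prop_exp} with $\rho^2$ in place of
$\rho$, and realize its landscape by Theorem~\ref{thm_real}. This is not circular,
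because $\rho$ does not depend on the problem. When \eqref{eq_fair} holds, the rates
$q(k,k'):=\rho\,a(k)\,Q_n(k,k')$ satisfy \eqref{eq_rate} with upper bound $\rho^2$. For
the uninformed RJ, take all rates equal to $1$. In either case the sequence of distinct
models has the same law as under $Q_n$. Since $k^*$ is absorbing,
$\limsup_n\Prob(\tau\ge e^{c_4p})\ge3/4$.

(c) In $Q_n$, replace every deletion from a model with $v\ge1$ by staying put. By
Proposition~\ref{prop_rates}(iii), this changes the law of the first $m$ steps by
$o_P(1)$ in TV. The resulting chain is $\rho$-forward with probability tending to $1$.

After $\tau_0$ it makes at most $p$ deletions, and by Proposition~\ref{prop_rates}(i)
each takes at most $\rho$ iterations on average. Proposition~\ref{prop_upper} then
bounds its mean hitting time of $k^*$ by $c_3p^2/\log\log p+\rho p$. Markov's
inequality gives the upper bound. The lower bound follows from $\tau\ge\tau_0$ and
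Proposition~\ref{prop_counter}, once the landscape of Section~\ref{sec_counter} is
realized by Theorem~\ref{thm_real}.
\end{proof}

\end{document}
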